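# Stable matching beyond normal firm-worker hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang (2022) proved that a many-to-one market has a stable matching, with transferable utilities or without transfers, if its firm-worker hypergraph is balanced. Known results extend this to normal hypergraphs. We show that without transfers a strictly weaker condition suffices: the line graph is perfect, and pairwise intersecting edges, at most two from each firm, always share a vertex. If each edge has at most three workers, or if there are two firms, this condition is also necessary for all markets within the hypergraph to have stable matchings. With four workers per edge it is not necessary. We also extend existence in both models to firms that hire several teams and treat them as substitutes, assuming the law of aggregate demand when there are no transfers. The conditions are then imposed on a hypergraph of teams.

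## 1 Introduction

When firms regard some workers as complements, a many-to-one market may have no stable matching. Huang (2022) showed that existence can often be decided without knowing how anyone ranks the alternatives. His **firm-worker hypergraph** has an edge $\{f\}\cup S$ for each firm $f$ and each set $S$ that $f$ might employ. If this hypergraph is balanced, a stable matching exists both with transferable utilities and in discrete matching, where there are no transfers.

Results on coalitional games allow "balanced" to be replaced by "normal". A hypergraph is normal if its line graph is perfect and it has the Helly property, meaning that pairwise intersecting edges always share a vertex. Normality is exactly the condition under which a family of coalitions guarantees a nonempty core, with or without transfers (Boros, Gurvich and Vasin, 1997). One might therefore expect it to be the final answer for matching as well.

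The following market suggests otherwise:

$$
f:\ \{w_1,w_2\}\succ\{w_1,w_3\}\succ\{w_2,w_3\}\succ\emptyset,\qquad\quad g:\ \{w_1,w_2,w_3\}\succ\emptyset. \tag{1.1}
$$

Its four edges meet pairwise and have no common vertex, so the hypergraph is not normal. Suppose utilities are transferable and each edge is worth 1. Payoffs total at most 1, and adding the four no-blocking inequalities gives $4\le3$. Hence no matching is stable.

Now remove transfers and let the workers accept both firms. If at least two workers prefer $g$, it is stable for $g$ to hire everyone. Otherwise it is stable for $f$ to hire $\{w_1,w_2\}$.

This paper proves three results.

1. **A weaker condition for discrete matching** (Theorem 2). When the line graph is perfect, the Helly property is needed only for families with at most two edges from each firm. The hypergraph of (1.1) satisfies this condition.

2. **A converse** (Theorem 3). Suppose each edge has at most three workers, or there are two firms. Then this condition characterizes the hypergraphs within which every discrete market has a stable matching. The bound of three is sharp, and for unrestricted hypergraphs the question is coNP-hard (Proposition 2).

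3. **Firms that hire several teams** (Theorems 1 and 2). The firm-worker hypergraph need not be normal even in college admissions. We let a firm assemble its workforce from teams, and we record only the teams in the hypergraph. The teams must be gross substitutes under transferable utilities. In discrete matching, choices among teams must be substitutable and obey the law of aggregate demand. Huang's theorems are the case in which each firm hires one team. The classical existence theorems for these two kinds of substitutes are the case in which each team is one worker.

### 1.1 Related literature

Families of coalitions that guarantee a nonempty core were characterized by Kaneko and Wooders (1982), Le Breton, Owen and Weber (1992), and Boros, Gurvich and Vasin (1997). The one-team case of Theorem 1 and of its converse is a form of their results.

Without transfers, existence in normal hypergraphs follows from the kernel theorem of Boros and Gurvich (1996), or from the lemma of Scarf (1967); see Biró, Csáji and Schlotter (2025). Recent work studies computation within that class (Chandrasekaran and Kalathur, 2026; Csáji, 2026). In those models every agent ranks its edges freely. Our gain comes from the fact that workers rank only employers.

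We borrow from Aharoni and Holzman (1998) the idea of imposing one constraint per clique and then using perfection. When each firm hires one team, Theorem 2 also follows from our Lemma 2 and the Boros–Gurvich theorem. The use of edge directions of demand sets in Section 2 goes back to Danilov, Koshevoy and Murota (2001) and Baldwin and Klemperer (2019).

Huang (2023a) proves existence for totally unimodular demand types, and Proposition 1 of Huang (2022) generalizes that result. Market (1.1) satisfies neither condition, and our Proposition 1 contains the latter result. The conditions of Huang (2023b) and Iwase et al. (2026) involve the workers' preferences, which we leave arbitrary. Huang (2023b) also discusses substitutable preferences over teams made of a leader and her own followers.

For substitutes, the classical results are due to Kelso and Crawford (1982), Roth and Sotomayor (1990), and Hatfield and Milgrom (2005). The discrete ones do not need the law of aggregate demand. Our proof does, so we recover them only under that law.

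### 1.2 Why two edges per firm suffice

Suppose all edges meet pairwise, so that only one firm can operate. If no matching is stable, each firm's favorite set is blocked by some set of a rival. Following these blocks leads to a cycle of firms. Each firm appears in it with at most two sets: the one with which it blocks, and its favorite.

A worker belonging to all these sets would have to prefer each firm in the cycle to the previous one, which is impossible. With transfers this argument is unavailable, because a worker's pay can differ across the sets of a single employer.

## 2 Matching with transferable utilities

Let $F$ and $W$ be finite sets of firms and workers. Firm $f$ has a value $v_f(S)$ for each set $S$ it accepts, and worker $w$ has a value $v_w(f)$ for each firm she accepts. Being unmatched is worth zero.

A matching $\mu$ assigns workers to firms in a mutually acceptable way and pays wages $p(w)$, with $p(w)=0$ for unmatched workers. The payoffs are $u_w=v_w(\mu(w))+p(w)$ and $u_f=v_f(\mu(f))-\sum_{w\in\mu(f)}p(w)$. The matching is **stable** if $u\ge0$ and

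$$
u_f+\sum_{w\in S}u_w\ \ge\ v_f(S)+\sum_{w\in S}v_w(f)\quad\text{for all mutually acceptable }f\text{ and }S. \tag{2.1}
$$

Throughout, $\chi_B$ is the indicator vector of a set $B$, $e_a$ is a unit vector, and $x(B)=\sum_{a\in B}x_a$.

**Definition 1.** A **team structure** $\tau$ gives each firm $f$ a collection $T_f$ of nonempty sets of workers, called teams, and $q_f\ge1$ seats. Its **seat hypergraph** $H$ has the workers and the seats as vertices. It has an edge $\{s\}\cup a$ for each firm $f$, each seat $s$ of $f$, and each $a\in T_f$.

Teams of different firms are treated as distinct objects. We write $T$ for the set of all teams and $T_w$ for the set of teams containing $w$.

A function $g:2^{T_f}\to\mathbb R\cup\{-\infty\}$ is **$M^\natural$-concave** if it has the following property. Whenever $g(X)$ and $g(Y)$ are finite and $a\in X\setminus Y$, there is $B\subseteq Y\setminus X$ with $|B|\le1$ and

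$$
g(X)+g(Y)\le g\big((X\setminus\{a\})\cup B\big)+g\big((Y\setminus B)\cup\{a\}\big). \tag{2.2}
$$

For finite-valued $g$, this is the gross substitutes condition (Fujishige and Yang, 2003).

**Definition 2.** A market with transferable utilities is **built on** $\tau$ if, for each firm $f$,

$$
v_f(S)=\max\{g_f(X): X\subseteq T_f,\ \textstyle\bigcup X=S\}.
$$

Here $g_f$ is $M^\natural$-concave, $g_f(\emptyset)=0$, and $g_f$ is finite only on collections of at most $q_f$ pairwise disjoint teams. The value $-\infty$ means that $S$ is unacceptable.

If $q_f=1$, then (2.2) holds for arbitrary values of the teams. So when every firm has one seat, the markets built on $\tau$ are exactly those whose firm-worker hypergraph is contained in $H$.

A family of edges is **intersecting** if its members meet pairwise, and is a **packing** if they are pairwise disjoint. An **odd hole** is a cyclic sequence of an odd number $k\ge5$ of edges in which exactly the consecutive ones meet. An **odd antihole** is a cyclic sequence of an odd number $k\ge7$ of edges in which exactly the consecutive ones are disjoint.

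**Definition 3.** The hypergraph $H$ is

- **perfect** if it has no odd hole and no odd antihole;
- **Helly** if every intersecting family has a common vertex;
- **weakly Helly** if every intersecting family with at most two edges through each seat has a common vertex;
- **normal** if it is perfect and Helly.

These properties survive the deletion of edges. In a weakly Helly hypergraph, any three pairwise intersecting edges have a common vertex.

By the strong perfect graph theorem (Chudnovsky et al., 2006), $H$ is perfect exactly when its line graph is perfect. We use two standard facts (Lovász, 1972; Chvátal, 1975; Berge, 1989).

**(F1)** Let $H$ be perfect. If a nonnegative vector on its edges sums to at most 1 on every intersecting family, it is a convex combination of indicator vectors of packings.

**(F2)** Balanced hypergraphs are normal. A hypergraph is balanced if it has no odd cycle in which every edge contains exactly two vertices of the cycle. Cycles with the latter property are called nontrivial.

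**Theorem 1.** *If the seat hypergraph of $\tau$ is normal, every market with transferable utilities built on $\tau$ has a stable matching.*

**Example 1.** Firm $f$ wants one of $w_1,w_2$, while firm $g$ values the two workers additively. The edges $\{f,w_1\}$, $\{f,w_2\}$ and $\{g,w_1,w_2\}$ show that the firm-worker hypergraph is not normal. With one-worker teams and two seats for $g$, the seat hypergraph is a bipartite graph, and so it is normal. The same device applies to any market with gross-substitute valuations.

Both existence proofs rest on a rounding lemma. Two distinct teams **conflict** if they share a worker or belong to the same one-seat firm. A **clique** is a set of pairwise conflicting teams. An **exchange space** is a subspace of $\mathbb R^T$ spanned by vectors of the forms $e_a$ and $e_a-e_b$, where $a$ and $b$ belong to the same firm.

**Lemma 1.** *Let $U$ be an exchange space, and let $x\in\mathbb Z^T+U$ satisfy $x\ge0$ and $x(T_f)\le q_f$ for all $f$. Let $H_x$ consist of the edges whose teams lie in the support of $x$. Assume one of the following:*

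*(a) $H_x$ is normal and $x(T_w)\le1$ for every worker $w$;*

*(b) $H_x$ is perfect and weakly Helly, and $x(K)\le1$ for every clique $K$.*

*Then $x$ is a convex combination of vectors $\chi_M$ such that $M$ is conflict-free and $\chi_M-x\in U$.*

*Proof.* Form a graph on $T$ by joining $a$ and $b$ whenever $e_a-e_b$ is one of the spanning vectors. Call a component *rigid* if it contains no $a$ for which $e_a$ is a spanning vector. Then

$$
U=\{z: z(B)=0\text{ for every rigid component }B\}.
$$

Each rigid $B$ belongs to one firm, and $x(B)$ is an integer. Reserve $x(B)$ seats of that firm for $B$, using different seats for different components. The firm's remaining teams form one more group, which receives its remaining seats.

Every group now has at least as many seats as its $x$-weight. Spread each positive $x_a$ evenly over the edges joining $a$ to the seats of its group. The resulting vector $y$ puts weight at most 1 on each seat, and exactly 1 on each reserved seat.

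We claim that $y(\mathcal G)\le1$ for every intersecting family $\mathcal G$ in $H_x$. In case (a), $\mathcal G$ has a common vertex, and the claim follows. In case (b), the claim is immediate if the teams in $\mathcal G$ form a clique. If they do not, two edges of $\mathcal G$ meet only in a seat $s$. Any third edge of $\mathcal G$ has a vertex in common with both, so it contains $s$. Again $y(\mathcal G)\le1$.

By (F1), $y$ is a convex combination of packings. Each of them lies in the support of $y$ and covers every reserved seat. Its teams therefore form a conflict-free set $M$ with $|M\cap B|=x(B)$ for every rigid $B$. ∎

*Proof of Theorem 1.* Discard every team containing a worker who does not accept its firm. Put

$$
h_f(X)=g_f(X)+\sum_{a\in X}\sum_{w\in a}v_w(f).
$$

Consider the linear program that assigns each firm a probability distribution over the $X$ with $h_f(X)$ finite. It maximizes total expected value, subject to each worker being used at most once in expectation. An optimal dual solution $u$ satisfies $u_w\ge0$ and

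$$
u_f+u\big(\textstyle\bigcup X\big)\ge h_f(X)\quad\text{for all }f\text{ and }X. \tag{2.3}
$$

Taking $X=\emptyset$ gives $u_f\ge0$.

Let $D_f$ be the set of vectors $\chi_X$ for which (2.3) is tight, and let $\Pi=\prod_f\operatorname{conv}D_f$. By complementary slackness, the polytope

$$
P=\{x\in\Pi: x(T_w)\le1\text{ for all }w,\text{ with equality if }u_w>0\}
$$

is nonempty.

Suppose $\chi_X$ and $\chi_Y$ are the ends of an edge of $\operatorname{conv}D_f$, with $a\in X\setminus Y$. The exchange in (2.2) produces two points of $D_f$ with the same midpoint. They must be the same two points in the opposite order. Hence every edge of $\Pi$ has direction $e_a$ or $e_a-e_b$, with $a$ and $b$ in one firm.

Take a vertex $x$ of $P$, and let $\Phi$ be the smallest face of $\Pi$ containing it. The direction space $U$ of $\Phi$ is an exchange space, and $x\in\mathbb Z^T+U$. Lemma 1(a) writes $x$ as an average of vectors $\chi_M$.

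Each such $\chi_M$ obeys the worker constraints, with equality wherever $x$ has equality. Since $x$ is in the relative interior of $\Phi$, we get $x+\varepsilon(\chi_M-x)\in P$ for small $\varepsilon>0$. These points average to the vertex $x$. Thus $x=\chi_M$.

Let each firm hire its teams in $M$, and set $p(w)=u_w-v_w(\mu(w))$. An unmatched worker has $u_w=0$ and receives wage zero. Every worker obtains $u_w$, and every firm obtains at least $u_f$. Now (2.3) implies (2.1). ∎

## 3 Discrete matching

Each worker now has a strict preference over the firms and being unmatched. Each firm has a strict preference over sets of workers, and $\mathrm{Ch}_f(S)$ denotes its best subset of $S$. A matching $\mu$ is **stable** if no worker prefers being unmatched and

$$
\mathrm{Ch}_f\big(\{w: f\succeq_w\mu(w)\}\big)=\mu(f)\quad\text{for every }f. \tag{3.1}
$$

Condition (3.1) says that no firm can block with a set of willing workers. The edges of the firm-worker hypergraph are the sets $\{f\}\cup S$ with $S=\mathrm{Ch}_f(S)\ne\emptyset$.

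**Definition 4.** A discrete market is **built on** $\tau$ if, for each firm $f$,

$$
\mathrm{Ch}_f(S)=\textstyle\bigcup C_f(\{a\in T_f:a\subseteq S\}).
$$

Here $C_f$ selects at most $q_f$ pairwise disjoint teams from each subset of $T_f$. For $X\subseteq Y$, it satisfies

(i) $C_f(Y)\cap X\subseteq C_f(X)$ (substitutability);

(ii) $|C_f(X)|\le|C_f(Y)|$ (the law of aggregate demand).

Picking the best available team from a list satisfies (i) and (ii). So with one seat per firm, the markets built on $\tau$ are again exactly those whose firm-worker hypergraph is contained in $H$.

**Theorem 2.** *If the seat hypergraph of $\tau$ is perfect and weakly Helly, every discrete market built on $\tau$ has a stable matching. In particular, a discrete market with arbitrary strict preferences has a stable matching if its firm-worker hypergraph is perfect and weakly Helly.*

**Example 2.** The hypergraph of (1.1) is perfect because all its edges meet. It is weakly Helly because any two sets of $f$ share a worker, who also belongs to the set of $g$. A stable matching therefore exists for all preferences of the workers.

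We prepare the proof as follows. Properties (i) and (ii) imply

$$
C_f(X)\subseteq Y\subseteq X\ \Longrightarrow\ C_f(Y)=C_f(X). \tag{3.2}
$$

Discard each team $a\in T_f$ for which $C_f(\{a\})=\emptyset$ or some member does not accept $f$. A firm then chooses exactly one team from any nonempty clique of its own teams.

Let $a\in T_f$ and $b$ be conflicting teams. We say that $b$ **excludes** $a$ in either of two cases:

- $b\in T_f$ and $C_f(\{a,b\})=\{b\}$;
- $b$ belongs to another firm, and some worker in $a\cap b$ prefers that firm to $f$.

**Lemma 2.** *If $H$ is weakly Helly, every clique can be ordered so that each team excludes all later ones.*

*Proof.* It suffices to find, in each nonempty clique $K$, a team that excludes all the others. For each firm $f$ represented in $K$, let $b_f$ be its choice from $K\cap T_f$. By (3.2), $b_f$ excludes the other teams of $f$ in $K$.

Suppose every $b_f$ fails to exclude some team in $K$. Then there are distinct firms $f_1,\dots,f_k$, with $k\ge2$, and teams $a_i\in K\cap T_{f_i}$ such that $b_{f_i}$ does not exclude $a_{i+1}$, with indices modulo $k$.

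Place $a_i$ and $b_{f_i}$ on the first seat of $f_i$. This gives an intersecting family with at most two edges through each seat. It has a common vertex, which is a worker because $k\ge2$. She prefers $f_{i+1}$ to $f_i$ for every $i$, a contradiction. ∎

*Proof of Theorem 2.* We may assume $T\ne\emptyset$. Let $\mathcal K$ be the set of maximal cliques, each ordered as in Lemma 2.

*Step 1: cutoffs.* Let $Q=\prod_{K\in\mathcal K}[0,|K|+1]$. At an integer point $t\in Q$, clique $K$ *admits* its first $\min(t_K,|K|)$ teams. Let $A(t)$ be the set of teams admitted by every member of $\mathcal K$ that contains them.

Let $x(t)$ be the indicator vector of $\bigcup_fC_f(A(t)\cap T_f)$. Put $r_K(t)=1$ if $t_K=|K|+1$, and $r_K(t)=0$ otherwise. Define a linear map $L$ and a function $\ell$ by

$$
L(x,r)=\big(x(K)+r_K\big)_{K\in\mathcal K},\qquad \ell(t)=L\big(x(t),r(t)\big).
$$

Raising $t_K$ from $|K|$ to $|K|+1$ changes only $r_K$. Any other unit increase leaves $r$ unchanged and adds at most one team $a$ to $A(t)$. By (i) and (ii), it changes $x$ by $0$, by $e_a$, or by $e_a-e_b$ with $b$ in the same firm.

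Triangulate $Q$ in the standard way, so that the vertices of each full-dimensional simplex form a chain in which each coordinate is raised once, by one unit. Extend $x$, $r$ and $\ell$ affinely over the simplices.

*Step 2: a nondegenerate solution.* We have $\ell_K=0$ on the facet $t_K=0$, and $\ell_K\ge1$ on the opposite facet. By the Poincaré–Miranda theorem, $\ell(Q)$ contains $[0,1]^{\mathcal K}$.

The full-dimensional simplices on which $\ell$ is not injective have images of measure zero. The images of the others have a closed union, which must therefore contain the whole cube. So there are a full-dimensional simplex $\sigma$, on which $\ell$ is injective, and a point $t^*\in\sigma$ with $\ell(t^*)=\mathbf 1$. Write $x^*=x(t^*)$ and $r^*=r(t^*)$.

Let $\mathcal K_0$ consist of the $K$ with $t_K\ge|K|$ throughout $\sigma$. For $K\notin\mathcal K_0$, we have $r_K^*=0$ and $x^*(K)=1$.

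Let $V$ be the span of the changes in $(x,r)$ along the chain of $\sigma$. By Step 1,

$$
V=U\times\operatorname{span}\{e_K:K\in\mathcal K_0\}
$$

for an exchange space $U$, and $x^*\in\mathbb Z^T+U$. Since $\dim V\le|\mathcal K|$ and $L(V)=\mathbb R^{\mathcal K}$, the map $L$ is injective on $V$.

*Step 3: integrality.* The vector $x^*$ satisfies the hypotheses of Lemma 1(b). Let $M$ have positive weight in the resulting decomposition. Every set in the decomposition meets each clique at most once, so $|M\cap K|=1$ for $K\notin\mathcal K_0$.

Put $r'_K=1-|M\cap K|$. Then $(\chi_M-x^*,\,r'-r^*)$ belongs to $V$ and is sent to zero by $L$. Hence $x^*=\chi_M$.

Choose a vertex $t$ of $\sigma$ with positive barycentric weight in $t^*$. All vertices have 0–1 values of $x$, so $x(t)=\chi_M$.

If $a\notin A(t)$, some $K\ni a$ does not admit $a$. Then $K\notin\mathcal K_0$, so $M$ contains a team $b\in K$. This team is admitted, so it precedes $a$. Thus every team outside $A(t)$ is excluded by a member of $M$.

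*Step 4: stability.* Let each firm $f$ hire the teams in $M_f=M\cap T_f$, and call the matching $\mu$. Every employed worker accepts her firm. Let $X$ consist of all teams of $f$, including discarded ones, whose members satisfy $f\succeq_w\mu(w)$. Consider $a\in X\setminus M_f$.

- If $a$ was discarded, then $C_f(\{a\})=\emptyset$, because its members accept $f$.
- If $a\in A(t)$, then $a\notin C_f(M_f\cup\{a\})$ by (3.2).
- Otherwise some $b\in M$ excludes $a$. Since $a\in X$, the team $b$ cannot belong to another firm. Hence $b\in M_f$ and $a\notin C_f(\{a,b\})$.

In each case, (i) gives $a\notin C_f(X)$. Therefore $C_f(X)\subseteq M_f\subseteq X$, and (3.2) yields $C_f(X)=C_f(M_f)=M_f$. This is (3.1). ∎

The same proof can use information about the firms' choices. Call a set of teams **coherent** if $\mathrm{Ch}_f(a\cup b)\in\{a,b\}$ whenever two of its members $a,b$ belong to the same one-seat firm $f$. By (F2), the following statement contains Proposition 1 of Huang (2022).

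**Proposition 1.** *A discrete market built on $\tau$ has a stable matching if, for every coherent set of teams, the edges carrying those teams form a normal hypergraph.*

*Proof.* Run the preceding proof with $\mathcal K=(T_w)_{w\in W}$. Order $T_w$ by $w$'s ranking of the firms, and order each firm's teams by repeated application of $C_f$. Breaking a worker's ties by her employer's preference follows Kominers (2010). Each team excludes the later ones.

In Step 3 we use Lemma 1(a), so we must show that the support of $x^*$ is coherent. By (3.2), a one-seat firm $f$ chooses according to a linear order of its teams. Suppose it chooses $a$ and $b$ at vertices $t\le t'$ of $\sigma$, respectively. Both teams lie in $A(t')$.

The team $c=\mathrm{Ch}_f(a\cup b)$ ranks at least as high as both. Each worker $w\in c$ belongs to $a$ or $b$, so $T_w$ admits $c$ at $t'$. Hence $c\in A(t')$, and $c=b$. ∎

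We turn to necessity. Say that $\tau$ **guarantees stability** in a model if every market of that model built on $\tau$ has a stable matching. The standing assumption of the next theorem is vacuous when every firm has one seat.

**Theorem 3.** *Suppose that each firm with two or more seats has pairwise disjoint teams.*

*(i) With transferable utilities, $\tau$ guarantees stability if and only if $H$ is normal.*

*(ii) If $\tau$ guarantees stability in discrete matching, then $H$ is weakly Helly, has no odd hole, and has no antihole of length seven.*

*(iii) Suppose also that every team has at most three workers, or that there are at most two firms, or that every firm has pairwise disjoint teams. Then $\tau$ guarantees stability in discrete matching if and only if $H$ is perfect and weakly Helly.*

We do not characterize the guarantee for hypergraphs containing odd antiholes of length nine or more. The next result shows that such antiholes can be harmless, and that the general question is hard.

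**Proposition 2.** *Let every firm have one seat.*

*(i) There is a team structure with three firms and teams of four workers that guarantees stability in discrete matching, although $H$ is not perfect.*

*(ii) It is coNP-hard to decide whether $\tau$ guarantees stability in discrete matching. This remains true if only markets whose firm-worker hypergraph equals $H$ are considered.*

The proofs of Theorem 3 and Proposition 2 are in the Appendix.

With teams of at most three workers, the condition in Theorem 3(iii) can be tested in time polynomial in the size of $H$. Perfection is testable by the algorithm of Chudnovsky et al. (2005), and a minimal family without a common vertex has at most five edges.

## 4 Application

Many labor markets contain two kinds of employers. **Specialized** firms need particular combinations of workers. **General** firms recruit from a pool $W_0\subseteq W$ and treat its members as substitutes. We ask when general firms can enter a balanced market without destroying existence.

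Let $H_0$ be the firm-worker hypergraph of the specialized firms, whose preferences are otherwise arbitrary. General firms have gross-substitute valuations on $W_0$. In discrete matching, they instead have substitutable choices from $W_0$ that obey the law of aggregate demand.

A path is an alternating sequence of distinct vertices and distinct edges in which each edge contains its two neighbors. Call it *nontrivial* if no edge contains a third vertex of the path.

**Theorem 4.** *Suppose $H_0$ is balanced and every nontrivial path in $H_0$ between two workers of $W_0$ has an even number of edges. Then a stable matching exists in both models, for any number of general firms.*

*Proof.* We may assume $W_0\neq\emptyset$. Give each specialized firm one seat. Give each general firm $|W_0|$ seats, with the singletons of $W_0$ as teams.

Consider a nontrivial cycle of the seat hypergraph. If it lies in $H_0$, it is even. Otherwise it splits into two-edge passages through seats of general firms and nontrivial paths of $H_0$ between workers of $W_0$. All these pieces are even. Thus the seat hypergraph is balanced, and Theorems 1 and 2 apply. ∎

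**Example 3.** Take the balanced hypergraph from Example 1 of Huang (2022), with teams

$$
f_1:\ \{w_1,w_2\},\ \{w_1\};\qquad f_2:\ \{w_1\},\ \{w_3\};\qquad f_3:\ \{w_2,w_3\}.
$$

The two nontrivial paths from $w_1$ to $w_3$ both have length two. General firms may therefore compete for $w_1$, $w_3$ and any number of new workers. A single entrant willing to hire $\{w_1,w_3\}$ already makes the firm-worker hypergraph non-normal. Substitutability also fails, because $f_3$ treats its workers as complements.

## 5 Appendix

### 5.1 Proof of Theorem 3

Call a family of edges **simple** if no team occurs in it twice. The following lemma is needed only when some firm has several seats.

**Lemma 3.** *Under the assumption of Theorem 3, the following hold.*

*(a) Every minimal intersecting family without a common vertex is simple.*

*(b) If $H$ is weakly Helly, every shortest odd hole is simple.*

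*(c) If $H$ is weakly Helly, then in any odd antihole the edges of a firm with several seats are pairwise disjoint. In particular, the antihole is simple.*

*Proof.* (a) Suppose $a\in T_f$ occurs on two seats. Every other edge of the family misses one of these seats, so it contains a worker of $a$. Thus all edges of $f$ in the family carry $a$. Since there is no common vertex, another firm is represented.

Delete one copy of $a$. By minimality, the remaining edges have a common vertex. It must be a worker of $a$, so it also lies in the deleted edge, a contradiction.

(b) Suppose two edges of the hole carry the same team, on seats $s$ and $s'$. They are consecutive, and their other neighbors $E$ and $E'$ contain $s$ and $s'$, respectively. No further edge of the hole contains either seat.

Delete the two copies and move the team of $E'$ to $s$. The result is either a shorter odd hole or an intersecting triple without a common vertex. Both are impossible.

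(c) Let the antihole have length $k\ge7$. Let $R$ be the set of its edges through a seat $s$ of such a firm, and suppose $|R|\ge2$. Two members of $R$ meet only in $s$, so any edge meeting both lies in $R$. Since $k\ge7$, some third edge meets both, and so $|R|\ge3$.

An edge outside $R$ meets at most one member of $R$ and misses at most two. Hence $|R|=3$, and every edge outside $R$ misses two members of $R$. Counting disjoint pairs gives $2(k-3)\le6$, a contradiction. So $|R|\le1$.

Finally, suppose two edges carry the same team. Some third edge meets exactly one of them, and it must do so in a seat. This has just been excluded. ∎

**Part (i).** Sufficiency is Theorem 1. If $H$ is not normal, Lemma 3 gives a simple family $\mathcal G$ that is an intersecting family without a common vertex, an odd hole, or an odd antihole. Let $\nu$ be the size of its largest packing and $\Delta$ its maximum degree. In each case $|\mathcal G|>\Delta\nu$.

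Put $g_f(X)=|X|$ if the teams of $X$ occur in $\mathcal G$ on distinct seats, and $g_f(X)=-\infty$ otherwise. This function satisfies (2.2). Let workers accept every firm, with value zero.

Suppose there is a stable matching with payoffs $u$. These payoffs total at most $\nu$. For a seat $s$, let $u_s$ be the maximum of $0$ and the numbers $1-u(a)$ with $\{s\}\cup a\in\mathcal G$. By (2.1), $u_f$ is at least the sum of $u_s$ over the seats of $f$. Every edge of $\mathcal G$ has $u$-weight at least 1. Summing over the edges gives $|\mathcal G|\le\Delta\nu$, a contradiction.

**Part (ii).** We construct markets from a simple family $\mathcal G$. Each seat ranks its edges in $\mathcal G$, and a firm hires the best available team for each of its seats. This rule satisfies Definition 4. It comes from a strict preference: give the teams positive values that respect the rankings, add them across seats, and break ties.

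Each worker ranks the seats of her edges and accepts them all. These seats belong to different firms, so this is a ranking of firms.

Say that $E$ **beats** $E'$ if they have the same seat and that seat prefers $E$, or if they have different seats and all their common workers prefer the seat of $E$. Disjoint edges beat each other. A stable matching must be a packing in $\mathcal G$, and a packing is blocked by any other edge that beats all its members. In each case below, we make every packing blocked.

*Failure of the weak Helly property.* By Lemma 3(a), there is a simple intersecting family with no common vertex and at most two edges per seat. Let its seats be $s_1,\dots,s_k$, with indices modulo $k$. Let $s_i$ have first choice $B_i$ and last choice $A_i$, which may coincide.

Each worker misses some edge, so she lies outside $B_i\cap A_{i+1}$ for some $i$. Fix one such $i$ and give her the ranking

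$$
s_i\succ s_{i-1}\succ\dots\succ s_{i+1}.
$$

Then $A_{j+1}$ beats $B_j$ for every $j$. Also, $B_j$ beats $A_j$ when they differ. Packings have at most one edge, so all are blocked.

From now on we may assume that $H$ is weakly Helly.

*An odd hole.* Take a simple one, $E_1,\dots,E_k$. Each vertex lies in at most two of its edges, and these are consecutive. We can therefore make $E_i$ beat $E_{i-1}$ for every $i$. Since $k$ is odd, every packing omits two consecutive edges $E_i,E_{i+1}$. It is then blocked by $E_i$.

*An antihole of length seven.* Label its edges by $\mathbb Z_7$ so that $i$ and $j$ are disjoint exactly when $i-j=\pm3$. Packings with fewer than two edges are always blocked, so we need only block the pairs $\{i,i+3\}$.

The edges through any vertex lie in a triple $\{c-1,c,c+1\}$. We order each triple, and each vertex adopts the order of one triple containing its edges. This defines valid preferences if, for every seat, its edges in each triple are contiguous in the order and all triples rank them consistently. Then $i$ beats $j$ whenever $i$ precedes $j$ in every triple containing both.

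The edges of a seat form a singleton, an *arc* of two or three consecutive labels, or a *split pair* $\{c-1,c+1\}$. If there is no split pair, order each triple as $c-1,\,c,\,c+1$. Then $i-1$ blocks $\{i,i+3\}$.

If there is a split pair $\{c-1,c+1\}$, all arcs lie among the four consecutive labels $c+2,\dots,c+5$. After a rotation, every arc is therefore one of $\{1,2,3\}$, $\{4,5\}$ and $\{6,0\}$. Use the following orders, best first.

| Center | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| Order | 0, 6, 1 | 1, 2, 0 | 3, 1, 2 | 3, 2, 4 | 4, 5, 3 | 6, 4, 5 | 5, 0, 6 |

The center is always first or last, so every split pair is contiguous. The three possible arcs are contiguous and consistently ranked. The pairs are blocked as follows.

| Pair | 0, 3 | 1, 4 | 2, 5 | 3, 6 | 4, 0 | 5, 1 | 6, 2 |
|---|---|---|---|---|---|---|---|
| Blocking edge | 5 | 6 | 1 | 0 | 2 | 4 | 3 |

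**Part (iii).** Sufficiency is Theorem 2. For necessity, part (ii) leaves only the case in which $H$ is weakly Helly and has an odd antihole $E_0,\dots,E_{k-1}$ with $k\ge9$.

*Teams of at most three workers.* Consider the index pairs

$$
(2,5),\quad(2,6),\quad(3,6),\quad(3,7),\quad(4,7).
$$

For each pair $(i,j)$, the edges $E_0,E_i,E_j$ meet pairwise and hence have a common vertex. The union of any two of these pairs contains consecutive indices, so the five vertices are distinct. But $E_0$ has at most four vertices.

*At most two firms.* The edges of a one-seat firm meet pairwise, so it owns at most $(k-1)/2$ edges of the antihole. By Lemma 3(c), any other firm owns at most two. Two firms cannot own all $k$ edges.

*Pairwise disjoint teams.* Each worker lies in at most one edge of the antihole per firm, so every vertex can rank its edges freely. The map $i\mapsto i+2$ is a single cycle, and no vertex lies in every edge. Each vertex can therefore put $E_{i+2}$ ahead of $E_i$ whenever it lies in both. Then $E_{i+2}$ blocks $\{E_i,E_{i+1}\}$, and no matching is stable. ∎

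### 5.2 On teams of four workers

We prove Proposition 2(i). Let $W=\mathbb Z_9$, and give the team $D_i=\{i,i+1,i+2,i+3\}$ to firm $i \bmod 3$. Two edges are disjoint exactly when their indices differ by $\pm4$, so $H$ is an antihole of length nine.

A maximal intersecting family consists either of four consecutive teams, which share a worker, or of the three teams of one firm. Hence $H$ is Helly. Deleting any edge makes it normal, since the line graph becomes the complement of a path.

Suppose a market built on this structure has no stable matching. Striking $D_i$ from its firm's list gives a market with a stable matching $M_i$, by Theorem 2. In the original market, $M_i$ is blocked by $D_i$ and by no other team. In particular, every team is acceptable to its firm and its workers.

A matching with at most one team is blocked by at least two teams. So each $M_i$ has two teams and leaves exactly one worker unmatched.

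Order the four teams of worker $t$ by her ranking of firms, breaking ties by the firm's ranking. Let $D_{m(t)}$ be her last team. It can block only a matching in which she is unmatched, so

$$
M_{m(t)}=\{D_{t+1},D_{t+5}\}.
$$

Thus $m$ is a permutation of $\mathbb Z_9$. Write $m(t)=t-d(t)$ with $d(t)\in\{0,1,2,3\}$. We need two implications.

- If $d(t)=0$, then $d(t+3)\ne0$. Indeed, $D_t$ blocks, so worker $t+3$ prefers the firm of $D_t$ to that of $D_{t+1}$. The former also owns $D_{t+3}$, which is therefore not her last team.
- If $d(t)=1$, then $d(t+2)\ne0$. Here worker $t+2$ prefers the firm of $D_{t-1}$ to that of $D_{t+1}$, and the former also owns $D_{t+2}$.

Since $m$ is a permutation, $\sum_td(t)\in\{0,9,18,27\}$. The reflection $t\mapsto-t$ preserves the structure and replaces each value $d$ by $3-d$. We may thus assume that the sum is $0$ or $9$. The first implication rules out $0$.

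Consequently $m$ has a single nontrivial cycle, which winds once around $\mathbb Z_9$. The points it skips are fixed, so $d(t)\ge2$ implies $d(t-1)=0$. Together with the two implications, this shows that $d(t)\ne0$ implies $d(t+2)\ne0$.

Since 2 generates $\mathbb Z_9$, every $d(t)$ is nonzero and hence equals 1. So $D_{t-1}$ blocks a matching containing $D_{t+5}=D_{t-4}$, a team of the same firm. That firm prefers $D_{t-1}$ to $D_{t-4}$. This holds for every $t$, which makes each firm's preference cyclic, a contradiction. ∎

### 5.3 On recognizing the guarantee

We prove Proposition 2(ii) by a reduction from satisfiability. Take a formula in conjunctive normal form with $n\ge3$ variables. We may assume that every literal occurs and that no clause contains complementary literals.

The workers are the clauses together with $z_1,\dots,z_n$. Let $P_i$ and $N_i$ be the sets of clauses containing variable $i$ positively and negatively. Firm $i$ has the three teams

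$$
W\setminus\{z_i\},\qquad W\setminus P_i,\qquad W\setminus N_i.
$$

Any two edges share some $z_j$, so $H$ is intersecting and perfect.

Consider a family with at most two edges per firm and no common worker. It must use $W\setminus\{z_i\}$ for every $i$. Its other edges choose at most one literal per variable, and these literals satisfy every clause. Conversely, a satisfying assignment yields such a family, which has no common firm either. Hence $H$ is weakly Helly exactly when the formula is unsatisfiable.

If the formula is unsatisfiable, Theorem 2 gives the guarantee. If it is satisfiable, apply the first construction in the proof of Theorem 3(ii) to this family, and append each firm's omitted team at the bottom of its list. The firm's first choice blocks the appended team, so there is still no stable matching. No team contains another team of the same firm, so the firm-worker hypergraph of this market is exactly $H$. ∎
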